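# Rotation and probation of UCB driven liquidity providers in OTC financial markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader who suspects that learning algorithms are keeping spreads wide can enlarge the panel of liquidity providers (LPs), or keep replacing its members. We analyse both safeguards in a standard over-the-counter market model. The LPs run UCB1, UCB-V or UCB-Tuned in the slow-learning regime, where rewards are small relative to the exploration bonus. Each has a generic finite grid whose narrowest spread is the competitive one. Suppose that some grid profile pays every LP more than competition does, and that the trader replaces the longest-serving LP at uniformly distributed random intervals. For any number of LPs and any positive noise level, we prove that such profiles are almost surely quoted in a positive long-run fraction of periods. This holds when the mean interval is a large multiple of the learning time and, given that multiple, learning is slow enough. The lower bound depends on the market and the number of LPs, but not on the multiple. We then show that a probation period, in which each newcomer's quotes are discarded at random with high enough probability, repairs the policy. In the same regime it confines quotes to rationalisable spreads in all but an arbitrarily small fraction of periods. It therefore restores competition whenever the grid game is dominance solvable.

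## 1 Introduction

In an over-the-counter (OTC) market the client decides who competes. A trader keeps a panel of liquidity providers (LPs), sees all their quotes and can replace any of them. Each LP sees only the trades it wins. When LPs delegate their spreads to learning algorithms, the practical question is whether this control is enough to keep pricing competitive.

Cartea, Chang, Mroczka, and Oomen (2022), henceforth CCMO, study bandit algorithms in such a market. They find that upper confidence bound (UCB) algorithms can hold spreads above the competitive level although each LP would gain by undercutting. They call this pseudo collusion and argue that it is fragile. In their simulations it fades with a handful of competitors and breaks down when one algorithm is reset. They conclude that a trader who rotates LPs in and out of the panel will keep the algorithms out of step, which makes pseudo collusion unlikely. They also note that their analytical method does not extend to UCB.

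This paper determines what these safeguards achieve when learning is slow. A parameter $c$, which tends to infinity, measures the number of periods an algorithm needs to learn. Each LP has a generic finite grid that starts at the competitive spread. Grids, UCB variants and tunings may differ across LPs, provided that all learning times are of order $c$. We call a profile of spreads a *cartel profile* if it pays every LP more than competition does. One exists if all grids contain the monopolistic spread, or if just two grids share a spread slightly above the competitive one. There are three results.

1. **A larger panel and unaligned starts do not ensure competition** (Theorem 1). Suppose a cartel profile exists. For any number of LPs and any start dates of order $c$, long-run total profit exceeds the competitive level by an explicit margin in every slow-learning limit.
2. **Rotation does not ensure it either** (Theorem 2). Let the trader replace one LP at a time, forever, at uniform random intervals of at most $Mc$ periods. Take $M$ large and then $c$ large. If no cartel profile exists, non-competitive quotes have long-run frequency $O(1/M)$. If one exists, cartel profiles have long-run frequency at least $\theta>0$, where $\theta$ does not depend on $M$. This is an almost sure statement over an infinite horizon, for fixed $c$.
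3. **Rotation with probation does ensure it in dominance solvable games** (Theorem 3). Let the trader also discard a large enough random share of each newcomer's quotes during a small initial fraction of its tenure. Quotes are then rationalisable in all but an arbitrarily small fraction of periods. The rule does not look at spreads.

One mechanism lies behind all three results. The second-highest UCB index acts as an aspiration level, which essentially can only fall. An LP that has learnt to compete has an aspiration slightly *above* the competitive profit, so it keeps experimenting. Sooner or later the experiments of several LPs coincide at a cartel profile. All LPs then earn more than they aspire to, and they stop experimenting. No alignment of exploration cycles is needed. Rotation breaks a cartel, but it also supplies the new experimenters who form the next one. Probation pushes a newcomer's aspiration *below* anything it will earn later, so it learns a best reply and keeps it.

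Hansen, Misra, and Pai (2021) and Douglas, Provost, and Sundararajan (2026) prove that UCB learners collude in symmetric two-player, two-price games without noise. Bichler, Durmann, and Oberlechner (2026) and Nisan and Zerah (2026) prove that other classes of learners end up at rationalisable or undominated prices. The former also report simulations in which UCB is an exception that weakens as sellers are added. For Q-learning, Banchio and Mantegazza (2022) explain collusion through a fluid limit, and Conjeaud, Abel, and Kalogeratos (2026) find numerically that asynchronous updating hampers it. Johnson, Rhodes, and Wildenbeest (2023) study platform rules that steer demand according to prices. We know of no earlier theorem on the rotation of noisy bandit learners, or on a remedy for their collusion that ignores prices.

That high and falling aspirations favour cooperation is an old theme of satisficing theory; see Gilboa and Schmeidler (1996), Pazgal (1997), Karandikar, Mookherjee, Ray, and Vega-Redondo (1998), and Stimpson and Goodrich (2003). Our aspiration level is an analogue of the prevailing charge of Weber (1992). The second-highest value estimate is also used for greedy Q-learning by Conjeaud (2023).

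Section 2 describes the market and Section 3 the algorithms. Section 4 states the main results. Section 5 discusses their scope and Section 6 concludes. All proofs are in Appendix A.

## 2 The OTC Market Model

We use the model of Oomen (2017) in the form given by CCMO. There are $N\ge2$ LPs, and LP-$i$ quotes a spread $s_i$. In each period the trader wants to deal with probability $\delta>0$. Measured from the true price, the quote of LP-$i$ and the trader's reservation price are

$$X_i=\tfrac12 s_i+m_i,\qquad X_T=\tfrac12 s_T+m_T .$$

The errors $m_i$ are centred and jointly normal, with variance $\omega^2>0$ and common correlation $\rho\in[0,1)$. The error $m_T\sim\mathcal N(0,\omega_T^2)$, with $\omega_T>0$, is independent of them, and $s_T$ is finite. All draws are independent across periods. Buying and selling differ only in the sign of the errors, so we do not distinguish them.

The reward $\pi^{(i)}$ of LP-$i$ equals $X_i$ if the trader wants to deal and $X_i$ is the smallest of $X_1,\dots,X_N,X_T$. Otherwise it is zero. Rewards are sub-Gaussian. Moreover, for every profile $s$, every $i$ and every $Q$, and for either sign,

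$$\Pr\big(\pm\pi^{(i)}\ge Q,\ \ \pi^{(j)}=0\text{ for all }j\ne i\big)>0. \tag{1}$$

Write $V_i(s)=\mathbb E\,\pi^{(i)}$. As in CCMO, we take as given a symmetric competitive equilibrium spread $s^*$, which maximises $V_i$ over $s_i\ge0$ when all rivals quote $s^*$. The *competitive profile* is $(s^*,\dots,s^*)$, and it pays each LP $V^*$. The monopolistic spread $s^\dagger$ maximises $V_i(s,\dots,s)$.

**Lemma 1 (Trade valuations)**

*(a) $V_i(s)>0$ whenever all spreads are at least $s^*$. Wherever $V_i>0$, it is strictly increasing in each rival's spread.*

*(b) Suppose all spreads are at least $s^*$. If an LP with the widest spread earns more than $V^*$, then every LP does.*

*(c) Every LP earns more than $V^*$ when all quote $s^\dagger$. The same holds, for all small $h>0$, when two LPs quote $s^*+h$ and the others quote $s^*$.*

**Proof** See Appendix A.

LP-$i$ chooses from a finite grid $S_i$ with at least two spreads, also called arms.

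**Assumption 1** *The narrowest spread in each grid is $s^*$. At every grid profile other than the competitive one, $V_i(s)\ne V^*$ for all $i$.*

The second condition fails only for a null set of grids. For an LP at $s^*$ it follows from Lemma 1(a). For an LP above $s^*$, the function $V_i$ is analytic and tends to zero as $s_i\to\infty$.

**Definition 1 (Cartel profile)** *A grid profile $s$ is a cartel profile if $V_i(s)>V^*$ for all $i$. If one exists, $\Delta>0$ denotes the least value of $V_i(s)-V^*$ over all $i$ and all cartel profiles $s$.*

The term describes an outcome and implies no agreement. When the competitive profile is the only pure equilibrium of the grid game, some LP gains by deviating from any cartel profile, as in CCMO's notion of pseudo collusion. Under Assumption 1, every non-competitive profile raises the trader's expected cost $\delta\,\mathbb E\min(X_1,\dots,X_N,X_T)$.

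For dates $a\le b$, let $D[a,b)$ count the periods in $[a,b)$ with a non-competitive profile. Let $\Gamma[a,b)$ count those with a cartel profile.

## 3 UCB driven quoting

### 3.1 Slow learning

The panel has $N$ seats. A *run* is the life of one algorithm in one seat, from an empty memory until its replacement. Fix a run, and let $a$ be its age plus one. Let $n_k$, $\bar\pi_k$ and $v_k$ be the number of draws, the average reward and the empirical variance of arm $k$. Put $z=(\ln a)/n_k$.

The algorithm is fed the rewards $u\pi$, where $u>0$ is its unit of account. After division by $u$, the index of arm $k$ is $I_k=\bar\pi_k+b_k$, with the following bonus (Auer, Cesa-Bianchi, and Fischer, 2002; Audibert, Munos, and Szepesvári, 2007).

| Algorithm | Bonus $b_k$ | Exponent $p$ |
|---|---|---|
| UCB1 | $u^{-1}\sqrt{2z}$ | $1/2$ |
| UCB-Tuned | $u^{-1}\big(z\min\{\tfrac14,\ u^2v_k+\sqrt{2z}\}\big)^{1/2}$ | $3/4$ |
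| UCB-V | $3u^{-1}z+\sqrt{2v_kz}$ | $1$ |

The last two are the algorithms used by CCMO. Untried arms are drawn first. After that an arm with the highest index is drawn, and ties are broken arbitrarily.

These rules are designed for rewards of order one, whereas spread capture per unit traded is tiny. We therefore let the units tend to zero. Each seat $i$ has one of the three algorithms, with

$$u_i=\bar u_i\,(\ln c/c)^{p_i},$$

where $\bar u_i>0$ is fixed and the integer $c$ is large. A newcomer inherits the grid, algorithm and unit of its seat.

The following conventions hold throughout. We look at a window of dates $[0,Hc)$ in which a bounded number of runs start, and the lemmas concern these runs. Runs that started earlier are treated as arbitrary non-anticipating rivals. "With high probability" (whp) and $o(\cdot)$ refer to $c\to\infty$ with everything else fixed. They are uniform over start dates and rival behaviour. Constants do not depend on $c$ or $H$ unless we say so.

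**Lemma 2 (Shape of the index)** *There are constants $\varepsilon_*\in(0,1]$ and $\kappa_i>0$ such that, with $\beta_i(x)=\kappa_ix^{-p_i}$, the following hold whp for every run.*

*(a) Whenever arm $k$ is drawn, every arm $l$ has $n_l\ge\varepsilon_*\min\{n_k,c\}$.*

*(b) For any fixed $\varepsilon>0$, while $n_k\ge\varepsilon c$,*

$$I_k(t)=\bar\pi_k+\beta_i(n_k/c)+e_k(t),\qquad e_k(t)=o(1),\qquad e_k(t+1)-e_k(t)=o(1/c).$$

**Proof** See Appendix A.

### 3.2 Aspiration levels

**Definition 2 (Aspiration and lead)** *The aspiration $\lambda(t)$ of a run is its second-highest index. The lead of arm $k$ is $Y_k=n_k\,(I_k-\max_{l\ne k}I_l)$.*

The subscript $*$ refers to the arm $s^*$. We drop the seat index when only one run is involved.

**Lemma 3 (Aspirations fall)** *There is $\varepsilon_0>0$ such that the following hold whp for every run, at all dates $t$ at which its age is at least $c$.*

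*(a) Every arm has $n_k\ge\varepsilon_0c$.*

*(b) $\lambda(t')\le\lambda(t)+o(1)$ for $t'\ge t$, and every arm has $I_k(t)\ge\lambda(t)-o(1)$.*

*(c) Under Assumption 1, every arm has $I_k(t)\ge V^*+\beta(n_*/c)-o(1)$.*

*(d) If arm $k$ is drawn and $l\ne k$, then $n_k(I_k-I_l)$ changes by*

$$\pi_t-I_l(t)+d_t+o(1),\qquad\text{where } 0\le d_t\le(1-p)\,\beta(n_k/c). \tag{2}$$

*The same formula holds for $Y_k$, with $\lambda(t)$ in place of $I_l(t)$.*

**Proof** See Appendix A.

By Eq. (2), an LP tends to keep its spread while it earns more than its aspiration. By part (c), an LP that earns only $V^*$ never reaches its aspiration. Lemmas 2 and 3 remain valid under the probation rule of Section 4.3, except for Lemma 3(c).

## 4 Pseudo collusion in fixed and rotating panels

### 4.1 A fixed panel

The first result shows that a market which comes close to competition goes on to form a cartel. Put $w(x)=\min_ip_i\beta_i(x)$. Then $w(x)\ge w(1)/x$ for $x\ge1$, so the integral of $w$ over $[1,\infty)$ diverges.

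**Proposition 1 (Low aspirations lead to a cartel)** *Let Assumption 1 hold and let a cartel profile exist. Fix $\varepsilon>0$, $A\ge0$ and dates $t_0<t_1\le Hc$. Suppose that each seat starts a run at a given date in $[0,t_0-c]$, and that these runs are not replaced. Let*

$$E=\{\lambda_i(t_0)\le V^*+\Delta-\varepsilon\text{ for all }i,\ \ D[0,t_0)\le Ac\}.$$

*The probability that $E$ occurs and no single cartel profile is quoted throughout $[t_1,Hc)$ is at most*

$$C(1+A)\Big/\int_{t_0/c}^{t_1/c}w(x)\,dx\ +\ o(1).$$

*The constant $C$ depends only on the market, the grids and the algorithms.*

**Proof** See Appendix A.

For a profile $s$, let $O^c_s(x)$ be $1/c$ times the number of periods before $xc$ in which $s$ is quoted, interpolated linearly in $x$. These paths are 1-Lipschitz, so their laws are tight for locally uniform convergence. A *slow-learning limit* is a weak limit point $O$ as $c\to\infty$.

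**Theorem 1 (Fixed panel)** *Let Assumption 1 hold and let a cartel profile exist. Suppose each seat starts its last run at a given date no later than $\bar xc$, with $\bar x$ fixed, and quotes arbitrarily from its grid before then. Every slow-learning limit satisfies, almost surely,*

$$\liminf_{x\to\infty}\ \frac1x\sum_sO_s(x)\sum_{i=1}^NV_i(s)\ \ge\ NV^*+\Delta .$$

**Proof** See Appendix A.

### 4.2 Rotation

Fix an integer $M$. Under *rotation* the trader replaces one LP at each of the dates $T_0<T_1<\cdots$, taking the seats in cyclic order. The gaps $T_{r+1}-T_r$ are independent and uniform on $\{1,\dots,Mc\}$, and they are independent of everything else.

In a stationary market a newcomer spends $O(c)$ periods on wrong spreads. One might therefore expect a loss of order $1/M$ in the long run. This is right exactly when there is no cartel profile.

**Theorem 2 (Rotation)** *Let Assumption 1 hold. There are constants $\theta>0$, $C$ and $M_0$, depending only on the market (including $N$), the grids and the algorithms, with the following property. For every $M\ge M_0$, every $c\ge c_0(M)$ and any initial panel, almost surely:*

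*(a) if a cartel profile exists, then*

$$\liminf_{t\to\infty}\ \Gamma[0,t)/t\ \ge\ \theta;$$

*(b) if no cartel profile exists, then*

$$\limsup_{t\to\infty}\ D[0,t)/t\ \le\ C/M .$$

**Proof** See Appendix A.

Part (a) does not follow directly from Proposition 1. Brief spells of wide quotes give the other LPs windfalls, which can suspend their experiments until they are replaced. The proof shows that if cartel periods were rare, rotation itself would flush out these windfalls. Proposition 1 would then produce a long cartel.

### 4.3 Rotation with probation

Fix $\alpha\in(0,1)$ and an integer $L$. Each newcomer now serves a *probation* whose length is uniform on $\{Lc+1,\dots,2Lc\}$, independently of everything else. In each period of probation the trader considers its quote with probability $\alpha$. Otherwise the quote is discarded, and the newcomer records a reward of zero, as for any lost trade. The trader thus departs from best execution in a fraction $O(L/M)$ of periods.

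Let $R_i^0=S_i$. Let $R_i^{m+1}$ be the set of best replies in $S_i$ to profiles in $\prod_{j\ne i}R_j^m$. These sets decrease in $m$. We call a profile *rationalisable* if it lies in $\prod_iR_i^m$ for all $m$; this is the point rationalisability of Bernheim (1984).

**Theorem 3 (Probation)** *Suppose that all valuations on the grids are positive, which is true under Assumption 1. Suppose also that best replies to grid profiles are unique, and that*

$$\alpha\max_{i,s}V_i(s)<\min_{i,s}V_i(s).$$

*Let $\eta>0$. Take $L$ sufficiently large, then $M$ sufficiently large, and then $c$ sufficiently large. From any initial panel, almost surely, the periods with a rationalisable profile and no LP on probation have lower long-run frequency at least $1-\eta$.*

*In particular, if iterated strict dominance leaves only the competitive profile, that profile has lower long-run frequency at least $1-\eta$.*

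**Proof** See Appendix A.

## 5 Discussion

Consider the duopoly in Panel A of Table 2 of CCMO, with grid $\{s^*,s^\dagger\}$. Valuations, multiplied by 100, are 8.0 when both LPs quote $s^*$ and 10.0 when both quote $s^\dagger$. When they differ, the narrow LP earns 19.8 and the wide LP earns 1.4. The competitive spread is strictly dominant, and the only cartel profile is the monopolistic one. By Theorem 2, under rotation both LPs quote the monopolistic spread for a share of time that does not vanish as $M$ grows. By Theorem 3, probation with $\alpha=0.06$ makes that share as small as the trader wishes.

These results do not contradict the simulations of CCMO. Those use a fixed unit of account, and in this example they converge to competition. Our results need $c$ to be large, and the proofs give no useful bound on how large. We also do not quantify $\theta$, which may be small when $N$ is large. What the theorems show is that no panel size, with or without rotation at long random intervals, guarantees competition across all tunings of these algorithms.

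There are other restrictions. On a fine grid a cartel profile may be only slightly wider than the competitive one. Theorems 1 and 2 do not cover grids that extend below $s^*$. We do not treat deterministic replacement dates, or panels that mix UCB with other learning rules. Finally, probation makes incumbents insensitive to their rivals' quotes, so under that rule the panel adapts through its newcomers.

## 6 Conclusion

For slow-learning UCB algorithms on generic grids that start at the competitive spread, the trader's options compare as follows.

1. Adding LPs or restarting one of them does not restore competition in the slow-learning limit, as long as a cartel profile exists.
2. Rotation at long random intervals leaves a positive long-run share of cartel periods under the same condition.
3. Rotation with probation turns learning into a sequence of best replies. It restores competition when the grid game is dominance solvable.

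What matters in this regime is whether an algorithm's aspiration lies above or below the competitive profit. The trader controls the flow from which that aspiration is learnt, and can therefore choose the side.

## A Proofs

Let $\mathcal F_t$ contain the history before period $t$ and the quotes $s_t$ of that period. For a given run, let $\mu_t=\mathbb E[\pi_t\mid\mathcal F_t]$. With or without probation, the conditional law of a reward belongs to a finite family of sub-Gaussian laws with positive variance. Let $U$ bound their absolute means, and put $\ell=\sum_i|S_i|$. Under Assumption 1, let $\gamma>0$ be the least value of $|V_i(s)-V^*|$ over all $i$ and all non-competitive profiles. The constant $C$ may change from line to line.

### A.1 The market

**Proof of Lemma 1** Let $\nu^2=(1-\rho)\omega^2$, and let $f$ be the $\mathcal N(0,\nu^2)$ density. Let $\xi\sim\mathcal N(0,\rho\omega^2)$ be the common part of the LPs' errors. With $\bar\Phi=1-\Phi$,

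$$V_i(s)=\delta\int\Psi(y)\,f(y-\tfrac12s_i)\,dy,\qquad \Psi(y)=g(y)\prod_{j\ne i}\bar\Phi\Big(\frac{y-s_j/2}{\nu}\Big),$$

where $g(y)=\mathbb E[(y+\xi)\mathbf 1\{y+\xi<X_T\}]$. Put $\tilde\omega^2=\rho\omega^2+\omega_T^2$ and $\tilde y=(y-s_T/2)/\tilde\omega$, and let $\chi=\phi/\bar\Phi$ be the normal hazard rate. Then

$$g(y)=\bar\Phi(\tilde y)\Big(y-\frac{\rho\omega^2}{\tilde\omega}\chi(\tilde y)\Big).$$

The function $\chi$ is convex with $0<\chi'<1$ (Sampford, 1953). The last factor is therefore concave, with slope at least $\omega_T^2/\tilde\omega^2$. Let $y_0$ be its zero. Then $\Psi$ is negative to the left of $y_0$, and positive and log-concave to the right.

(a) The ratio $V_i/f(y_0-s_i/2)$ equals

$$\delta\int\Psi(y)\exp\Big(\frac{y_0^2-y^2+(y-y_0)s_i}{2\nu^2}\Big)dy .$$

Since $(y-y_0)\Psi(y)\ge0$, this increases in $s_i$, and it tends to $+\infty$. So $V_i>0$ for large $s_i$, which gives $V^*>0$. It also follows that a positive $V_i$ stays positive when $s_i$ rises. Since $\chi$ is increasing, for $j\neq i$,

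$$\frac{\partial V_i}{\partial s_j}=\frac{\delta}{2\nu}\int\chi\Big(\frac{y-s_j/2}{\nu}\Big)\Psi(y)f(y-\tfrac12s_i)\,dy\ \ge\ \frac1{2\nu}\chi\Big(\frac{y_0-s_j/2}{\nu}\Big)V_i .$$

This gives the monotonicity. Raising the spreads one at a time from the competitive profile gives the positivity.

(b) We use the variation-diminishing property of the normal density (Karlin, 1968, Chapter 5). Convolution with $f$ does not increase the number of sign changes of a function, and it preserves their order if the number is unchanged. For $v>0$, the function $\Psi-v$ changes sign at most twice, and if twice, in the order $-,+,-$. Hence $V_i-\delta v$ never shows the pattern $+,-,+$ as $s_i$ increases. So $V_i$ is quasi-concave in $s_i$ where it is positive.

Let LP-$i$ have the widest spread and $V_i(s)>V^*$. Then $s_i>s^*$. Fix $j\ne i$ and vary only the spread of LP-$j$. At $s^*$ it earns more than $V^*$, by (a). At $s_i$ it earns at least $V_i(s)$, by symmetry and (a). Since $s^*\le s_j\le s_i$, quasi-concavity gives $V_j(s)>V^*$.

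(c) At zero spreads the total profit is $\delta\,\mathbb E[X\,\bar\Phi((X-s_T/2)/\omega_T)]$, where $X=\min_im_i$. This is negative, because $\mathbb EX<0$ and the second factor decreases in $X$. Hence $s^*>0$, and $\partial V_i/\partial s_i=0$ at the competitive profile. The derivatives in rivals' spreads are positive there. A small common widening by two or more LPs therefore benefits every LP. Since $s^\dagger$ is the best common spread, both claims follow. ∎

### A.2 A single run

Gaussian tails and Doob's inequality show that whp, for every run, arm $k$ and date $t$ in the window,

$$|\pi_t|\le\ln c,\qquad\Big|\sum_{r<t:\ k\text{ drawn at }r}(\pi_r-\mu_r)\Big|\le c^{2/3}. \tag{3}$$

The second bound also holds for squared rewards and their conditional means.

**Proof of Lemma 2** (a) Put $\psi(z)=z^p$, except that $\psi(z)=\min\{z^{1/2},z^{3/4}\}$ for UCB-Tuned. For an arm that has been tried, $v_k\le\ln^2c$ and $z\ge\ln2/(Hc)$. So for large $c$ the terms involving $v_k$ are negligible, and $b_k$ lies within absolute constant factors of $u^{-1}\psi(z)$. Also $\psi(Kz)\ge\sqrt K\psi(z)$ for $K\ge1$. Hence there is a constant $K$ such that $1\le n_l<n_k/K$ implies $b_l\ge2b_k$.

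Suppose $k$ is drawn and $n_l<n_k/K$. Then $n_l\ge1$, since untried arms have priority. From $I_l\le I_k$ we obtain $b_l\le2(\bar\pi_k-\bar\pi_l)\le4\ln c$. As $b_l\ge C^{-1}(c/(n_l\ln c))^p$, this forces $n_l\ge c^{3/4}$. By (3), both averages are then at most $U+1$ in absolute value, so $b_l\le4(U+1)$. Now $\ln a\ge\frac34\ln c$, so $b_l\ge C^{-1}(c/n_l)^p$. Thus $n_l\ge c/C$, which proves (a).

(b) For $n_k\ge\varepsilon c$, the bonus without its variance term is $\beta(n_k/c)(\ln a/\ln c)^p$ for a suitable $\kappa$. The first factor is bounded and has increments $O(1/c)$. The second is $1+O(1/\ln c)$ and has increments $O(1/(c\ln c))$. By (3), $v_k$ is bounded above and away from zero, and its increments are $O(\ln^2c/c)$. The variance term therefore contributes $O(\sqrt{\ln c/c})$ to the bonus, with increments $O(c^{-3/2}\ln^{5/2}c)$. Here the implied constants may depend on $\varepsilon$ and $H$. ∎

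**Proof of Lemma 3** At age $j$ some arm has been drawn at least $j/\ell$ times. Lemma 2(a), applied at its last draw, gives

$$\min_kn_k\ \ge\ \varepsilon_*\min\{j/\ell-1,\ c\}. \tag{4}$$

This proves (a), with $\varepsilon_0=\varepsilon_*/(2\ell)$.

Let $r<t$ be the date of the last draw of arm $k$. By (a) and Lemma 2(a), all counts at $r$ are at least $\varepsilon_*\varepsilon_0c/2$. So Lemma 2(b) applies to all arms from $r$ on.

In any period, the arms that are not drawn have indices at most $\lambda$, and these indices move by $o(1/c)$. The new second-highest index is at most the largest of them. Hence $\lambda$ rises by at most $o(1/c)$ per period, and by $o(1)$ over the window. By (3), $I_k(t)=I_k(r)+o(1)$. Also $I_k(r)\ge\lambda(r)\ge\lambda(t)-o(1)$. This proves (b).

By Lemma 1(a), the arm $s^*$ has conditional mean at least $V^*$. Hence $I_k(r)\ge I_*(r)\ge V^*+\beta(n_*(r)/c)-o(1)$. Since $n_*(r)\le n_*(t)$, this proves (c).

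Finally, $n_kI_k$ is the total reward of arm $k$ plus $B(n_k)+n_ke_k$, where $B(n)=n\beta(n/c)$. The function $B$ is concave and non-decreasing, with $B'(n)=(1-p)\beta(n/c)$. Together with Lemma 2(b), this proves (d). ∎

From now on, $\zeta$ is the first date by which (3) or an estimate of Lemma 2 has failed for some run, capped at $Hc$. It is a stopping time, and $\zeta=Hc$ whp. Lemma 3 holds before $\zeta$, and the indices of runs of age at least $c$ are then bounded by a constant. When we take expectations of increments, we hold the terms $e_k$ fixed in the single step that ends at $\zeta$. This changes nothing before $\zeta$.

**Lemma 4 (Leads)** *Consider a run at ages of at least $c$.*

*(a) Let $\varepsilon,\eta>0$, let $\Lambda$ be large enough in terms of them, and let $\sigma$ be a stopping time. Outside an event of probability $\eta+o(1)$, the following holds for all $j$ up to the end of the run. If $Y_k(\sigma)\ge\Lambda$ and*

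$$\sum_{\sigma\le t<\sigma+j'}\mu_t\ \ge\ (\lambda(\sigma)+\varepsilon)j'-\Lambda/2\qquad\text{for all }j'\le j,$$

*then arm $k$ is drawn at all dates from $\sigma$ to $\sigma+j$.*

*(b) For each $\Lambda$ there is $C_\Lambda$ with the following property. Take an interval of dates and an arm $k$, both known at the start of the interval. Let $n'$ count the dates in the interval, extended by one period, on which $k$ is not drawn. The expected number of dates in the interval with $Y_k<\Lambda$ is at most $C_\Lambda\mathbb E\,n'+o(c)$.*

**Proof** (a) Let $\varsigma^2$ be a common sub-Gaussian variance proxy. The maximal inequality for exponential supermartingales shows that, with probability at least $1-\exp(-\varepsilon\Lambda/(4\varsigma^2))$,

$$\sum_{\sigma\le t<\sigma+j}(\pi_t-\mu_t)\ge-\Lambda/4-\varepsilon j/2\qquad\text{for all }j.$$

While $k$ is drawn, $\lambda(t)=\lambda(\sigma)+o(1)$. By (2) and induction, $Y_k(\sigma+j)\ge\Lambda/4+(\varepsilon/2-o(1))j>0$.

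(b) Suppose $t<\zeta$, $Y_k(t)<\Lambda$, and $k$ is drawn. By (2), a reward below a threshold that depends only on $\Lambda$ makes the lead negative. By (1), this has conditional probability at least some $q>0$. Hence

$$q\Pr(t<\zeta,\ Y_k(t)<\Lambda)\le\Pr(k\text{ not drawn at }t)+\Pr(k\text{ not drawn at }t+1)+\Pr(\zeta=t+1).$$

Sum over $t$. The dates from $\zeta$ on contribute $o(c)$ in expectation. ∎

### A.3 Cartel formation

Assumption 1 holds in this subsection and the next, and there is no probation. List the pairs $(i,k)$ with $k\in S_i$ and $k>s^*$ in order of decreasing spread $k$, breaking ties arbitrarily. Let $N_j[a,b)$ count the periods in $[a,b)$ in which the $j$th pair is in use, that is, in which seat $i$ quotes $k$.

**Lemma 5 (Wide quotes need cartel periods)** *Let the $j$th pair belong to seat $i$, and let a run of that seat start at date $a$. For every $b<\zeta$ up to the end of the run,*

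$$N_j[a,b)\le C\Big(c+\Gamma[a,b)+\sum_{j'<j}N_{j'}[a,b)\Big).$$

**Proof** We may assume that $b-a\ge c$. Write $n=N_j[a,b)$ and $n'=\Gamma[a,b)+\sum_{j'<j}N_{j'}[a,b)$. By Lemma 3(c) and (3), the sum of $V_i(s_t)-V^*$ over these $n$ draws is at least $-n\beta_i(n/c)-c$.

In all but at most $n'$ of the draws, LP-$i$ has the widest spread and the profile is not a cartel profile. Lemma 1(b) then gives $V_i(s_t)-V^*\le-\gamma$. Hence

$$\gamma n\le(U+\gamma)n'+n\beta_i(n/c)+c .$$

If $\beta_i(n/c)\ge\gamma/2$, then $n\le Cc$. Otherwise the display gives $n\le C(n'+c)$. ∎

Call a date *$R$-ready* if there is a cartel profile $\hat s$ with $I_{i,\hat s_i}\ge\max_kI_{i,k}-R/c$ for all $i$. Every cartel period is $R$-ready. Call a date *$\Lambda$-secured* if a cartel profile is quoted and each LP's current arm has lead at least $\Lambda$.

**Lemma 6 (Securing a cartel)** *Suppose that at date $t_0$ all current runs started in the window and have age at least $c$, and that they are not replaced. Let $\sigma$ be the first $\Lambda$-secured date from $t_0$ on.*

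*(a) The expected number of $R$-ready dates in $[t_0,\sigma\wedge\zeta)$ is bounded by a constant that may depend on $H$, $R$ and $\Lambda$, but not on $c$.*

*(b) Let $\varepsilon,\eta>0$, and let $\Lambda$ be large enough in terms of them. The probability that all $\lambda_i(t_0)\le V^*+\Delta-\varepsilon$ and that the profile changes between $\sigma$ and $Hc$ is at most $\eta+o(1)$.*

**Proof** (a) Before $\zeta$, a zero reward moves each scaled index $cI_{i,k}$ of that LP by at most a constant $b$. A reward of absolute size at least $Q$ moves the scaled index of the drawn arm by a further amount of at least $Q/H$, in the direction of its sign. Take $Q=H(R+\Lambda/\varepsilon_0+2b\ell)$.

Start from a date $t$ that is $R$-ready for $\hat s$, and prescribe rewards period by period as follows.

- If some LP-$i$ is not quoting $\hat s_i$, select one such LP and give it a reward of at most $-Q$.
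- Otherwise, select an LP that has not yet received a large positive reward in this procedure, and give it at least $Q$.

All other LPs receive zero. Each gap $c(I_{i,\hat s_i}-I_{i,k})$ with $k\ne\hat s_i$ starts at $-R$ or above, and falls by at most $2b$ per period. It gains at least $Q/H$ when LP-$i$ is selected while quoting $k$ or $\hat s_i$. From then until $t+\ell$ it stays at or above $\Lambda/\varepsilon_0$.

So no LP is selected twice on the same arm. Within $\ell$ periods every LP has therefore received its large positive reward, and the date is $\Lambda$-secured, unless $\zeta$ has arrived first. By (1), the prescribed rewards have conditional probability at least some $q>0$ that does not depend on $c$. Thus

$$q\Pr(t\text{ is }R\text{-ready},\ t<\sigma\wedge\zeta)\le\Pr(t<\sigma\wedge\zeta\le t+\ell).$$

Summing over $t$ gives the bound $\ell/q$.

(b) By Lemma 3(b), $\lambda_i(\sigma)\le V^*+\Delta-\varepsilon/2$. While the profile is unchanged, each LP has conditional mean at least $V^*+\Delta$. Apply Lemma 4(a) to all $N$ runs, up to the first change of profile. ∎

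**Proof of Proposition 1** Fix a cartel profile $\hat s$ and large numbers $R$ and $\Lambda$. Let $\sigma$ be as in Lemma 6, and put $\tau=\sigma\wedge\zeta\wedge t_1$. We may add the condition $\zeta>t_0$ to $E$. For each $i$ with $\hat s_i\ne s^*$, put

$$Z_i=n_{i,*}\,(I_{i,*}-I_{i,\hat s_i}).$$

Let $F$ be the function that vanishes on $(-\infty,R]$ and whose derivative rises linearly from $0$ at $R$ to $1$ at $2R$, and then stays at $1$. It satisfies $0\le F(z)\le z_+$ and $F(z+h)\le F(z)+F'(z)h+h^2/(2R)$.

For $t_0\le t<\zeta$, the increments of $Z_i$ have conditional second moment at most a constant $C_H$, which depends on $H$. There are three cases.

- LP-$i$ draws $s^*$. By (2) and Lemma 3(c), the mean increment is at most $V_i(s_t)-V^*-p_i\beta_i(n_{i,*}/c)+o(1)$. Here $p_i\beta_i(n_{i,*}/c)\ge w(t/c)$.
- LP-$i$ draws $\hat s_i$. Then $Z_i\le0$, so $F'(Z_i)=0$.
- LP-$i$ draws another arm. Then the increment is $o(1)$.

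In every case, the conditional mean increment of $F(Z_i)$ is at most

$$U\,\mathbf 1\{s_t\text{ not competitive}\}-w(t/c)\,\mathbf 1\{s_t\text{ competitive},\ Z_i\ge2R\}+C_H/R+o(1).$$

Lemma 3(c) and (3) also give $F(Z_i(t_0))\le U\,D[0,t_0)+o(c)$. Summing up to $\tau$ and using $F\ge0$, we obtain

$$\mathbb E\Big[\mathbf 1_E\sum_{t_0\le t<\tau}w(t/c)\,\mathbf 1\{s_t\text{ competitive},\ Z_i\ge2R\}\Big]\le U\,\mathbb E\big[\mathbf 1_ED[0,\tau)\big]+Hc\,\big(C_H/R+o(1)\big). \tag{5}$$

Induction over the pairs in Lemma 5 gives $D[0,\tau)\le C(c+D[0,t_0)+\Gamma[t_0,\tau))$. Cartel periods are ready, so Lemma 6(a) yields $\mathbb E[\mathbf 1_ED[0,\tau)]\le C(1+A)c+o(c)$.

Every date in $[t_0,\tau)$ is non-competitive, or is counted in (5) for some $i$, or is $(2R/\varepsilon_0)$-ready. The function $w$ is decreasing, and $w(t/c)\le w(1)$. Adding the three contributions gives

$$\Pr(E,\ \tau=t_1)\int_{t_0/c}^{t_1/c}w(x)\,dx\ \le\ C(1+A)+NHC_H/R+o(1).$$

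If $\tau<t_1$, then whp $\sigma<t_1$. By Lemma 6(b), the profile then stays fixed until $Hc$, except on an event whose probability is small when $\Lambda$ is large. Let $c\to\infty$, and then let $R,\Lambda\to\infty$. The error is uniform in $t_0$ and $t_1$, because the claim is trivial when the integral is below $C$. ∎

**Proof of Theorem 1** Put $W(x)=\sum_sO_s(x)\sum_i(V_i(s)-V^*)$, and define $W^c$ from $O^c$ in the same way. Fix $\varepsilon\in(0,\Delta/2)$ and an integer $x_0\ge\bar x+1$. At date $x_0c$, Lemma 3 gives $\bar\pi_{i,k}\ge\lambda_i-\beta_i(n_{i,k}/c)-o(1)$ and $\lambda_i\ge V^*-o(1)$. Multiply by the counts, sum over arms and seats, and use (3). This gives, whp,

$$W^c(x_0)\ge(x_0-\bar x)\max_i(\lambda_i-V^*)-\ell x_0\max_i\beta_i(x_0)-NU\bar x-o(1).$$

So for large $x_0$, the inequality $W^c(x_0)<(\Delta-2\varepsilon)x_0$ implies whp the event $E$ of Proposition 1, with $t_0=x_0c$ and $A=x_0$.

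For integers $H>x_1>x_0$, consider the set of paths with

$$W(x_0)<(\Delta-2\varepsilon)x_0,\qquad O_s(H)-O_s(x_1)<H-x_1\ \text{ for all cartel profiles }s .$$

This set is open. By Proposition 1 and the portmanteau theorem, its probability in the limit is at most $C(1+x_0)/\int_{x_0}^{x_1}w$. Let $H\to\infty$ and then $x_1\to\infty$.

It follows that almost surely one of two things happens. Either $W(x_0)\ge(\Delta-2\varepsilon)x_0$ for all large integers $x_0$, or the path eventually spends all its time at one cartel profile. In both cases $\liminf W(x)/x\ge\Delta-2\varepsilon$. Let $\varepsilon\to0$. ∎

### A.4 Rotation

**Lemma 7 (Quiet entry)** *Let a cartel profile exist. There are an integer $L_1\ge1$ and a number $\gamma_1>0$ such that the following holds for each $\eta>0$ and all large $\Lambda$. Suppose a run starts at date $T$. Suppose that each other LP then has age at least $c$, $I_*\le V^*+\gamma_1$ and $Y_*\ge\Lambda$, and that there is no further replacement up to $T+L_1c$. Outside an event of probability $\eta+o(1)$, the other LPs quote $s^*$ throughout $[T,T+L_1c)$, and all $N$ aspirations at $T+L_1c$ are at most $V^*+\Delta/2$.*

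**Proof** While the others quote $s^*$, there are no cartel periods, because $s^*$ is an equilibrium. By Lemma 5, the newcomer then draws wider spreads at most $C_1c$ times, for a constant $C_1$. Choose $L_1>C_1$ with $\beta_i(L_1-C_1)\le\Delta/4$ for all $i$. If the others stay at $s^*$, then at age $L_1c$ the newcomer has $\lambda\le I_*+o(1)\le V^*+\Delta/2$.

Put $\varepsilon_1=\varepsilon_*/\max\{\ell,L_1\}$. By (4), the newcomer quotes above $s^*$ in at least $\varepsilon_1j-1$ of its first $j$ periods, for all $j\le L_1c$. In each such period an incumbent at $s^*$ has conditional mean at least $V^*+\gamma$. Until some incumbent moves, the conditional means of each incumbent over the first $j$ periods therefore sum to at least $(V^*+\gamma\varepsilon_1)j-\gamma$.

Take $\gamma_1=\min\{\gamma\varepsilon_1/2,\Delta/4\}$. Each incumbent has $\lambda(T)\le V^*+\gamma_1$, so Lemma 4(a) shows that none of them moves. Their aspirations stay below $V^*+\Delta/2$ by Lemma 3(b). ∎

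We pass to long-run averages as follows. Let $W_0,W_1,\dots$ be uniformly bounded, with $W_r$ determined by date $T_{r+J}$ for a fixed $J$. A uniform upper or lower bound on the mean of $W_r$, given the history at $T_r$, is almost surely a bound on the limit points of the averages of the $W_r$. This is the martingale strong law, applied along each residue class modulo $J$. Also $T_r/r\to(Mc+1)/2$ almost surely.

**Proof of Theorem 2** Put $r_1=(\ell+1)N$, $r_2=2r_1$ and $J=r_2+1$. Condition on the history at any replacement date, and relabel that date as $T_0=0$. Take $H=(J+1)M$.

Every seat is restarted once in any $N$ consecutive replacements. So for $t\le T_J$, the interval $[T_{r+jN},t)$ is covered, in each seat, by at most $J$ runs that started at or after $T_{r+(j-1)N}$. Induction on $j$ in Lemma 5 gives $N_j[T_{r+jN},t)\le C(c+\Gamma[T_r,t))$. Hence, whp,

$$D[T_{r+\ell N},T_J)\le C\big(c+\Gamma[T_r,T_J)\big)\qquad\text{for } 0\le r\le J-\ell N. \tag{6}$$

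*Part (b).* Here $\Gamma=0$. By (6), the count $D[T_{\ell N},T_{\ell N+1})$ is at most $Cc$ whp, and it is always at most $Mc$. Its mean is therefore at most $(C+1)c$ for $c\ge c_0(M)$. Passing to long-run averages proves (b).

*Part (a).* It suffices to find $\theta_0>0$ such that $\mathbb E\,\Gamma[T_0,T_J)\ge\theta_0Mc$ for all large $M$, all $c\ge c_0(M)$ and all histories. Passing to long-run averages then gives (a) with $\theta=\theta_0/J$.

Suppose there is no such $\theta_0$. Then for each $n$ there is $M_n\ge n$ such that, for arbitrarily large $c$, some history has $\mathbb E\,\Gamma[T_0,T_J)\le M_nc/n$. Below we use the preceding results for only countably many parameter values. By a diagonal choice, we can take $c=c_n$ so large that their exceptional probabilities and $o(1)$ terms vanish as $n\to\infty$, and that the bound in Lemma 6(a) is $o(c)$. All limits below are along this sequence. In particular,

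$$\Gamma[T_0,T_J)/(Mc)\to0\quad\text{in probability}. \tag{7}$$

The gaps, divided by $Mc$, are bounded away from zero in probability.

*Step 1. Incumbents have low indices.* By (6) and (7), $D[T_{\ell N},T_J)/(Mc)\to0$ in probability. Being bounded, it also tends to zero in mean. Let $r_1\le r\le r_2$. Each incumbent at $T_r$ started after $T_{\ell N}$ and has age at least $T_r-T_{r-1}$. So its count satisfies $n_*/c\to\infty$, and a vanishing fraction of those draws took place at non-competitive profiles. Hence $I_*(T_r)\to V^*$ in probability.

*Step 2. Incumbents have large leads.* Fix $\varepsilon\in(0,1)$. Consider the process in which the replacements from $T_r$ on are cancelled. It is independent of the gap $T_r-T_{r-1}$, and it agrees with the true process until $T_r$. Let $D'$ count its non-competitive periods among the first $(1-\varepsilon)Mc+2$ periods from $T_{r-1}$. The gap exceeds this length with probability at least $\varepsilon/2$. So

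$$\mathbb E D'\le(2/\varepsilon)\,\mathbb E\,D[T_{r-1},T_r)=o(Mc).$$

By Lemma 4(b), each run has $Y_*<\Lambda$ on an expected $o(Mc)$ dates between $T_{r-1}+c$ and $T_{r-1}+(1-\varepsilon)Mc$. The gap is uniform, so $\Pr(Y_*(T_r)<\Lambda)\le\varepsilon+o(1)$. As $\varepsilon$ and $\Lambda$ are arbitrary, $Y_*(T_r)\to\infty$ in probability for each incumbent.

*Step 3. Entries are quiet.* Steps 1 and 2 allow us to apply Lemma 7. With probability tending to one, the following holds for every $r$ with $r_1\le r\le r_2$. There is no cartel period in $[T_r,T_r+L_1c)$, and all aspirations at $T_r+L_1c$ are at most $V^*+\Delta/2$.

*Step 4. There are very few cartel periods.* Fix such an $r$, and cancel the replacements from $T_{r+1}$ on. Let $\sigma$ be the first $\Lambda$-secured date of this process from $T_r+L_1c$ on. It is independent of the next gap, so

$$\Pr(T_{r+1}-\varepsilon Mc\le\sigma<T_{r+1})\le\varepsilon .$$

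If $\sigma<T_{r+1}-\varepsilon Mc$, then Step 3 and Lemma 6(b) give at least $\varepsilon Mc$ cartel periods in the true process, outside an event of probability $\eta+o(1)$. In view of (7), it follows that $\Pr(\sigma<T_{r+1})\le\varepsilon+\eta+o(1)$.

By Lemma 6(a), the expected number of cartel periods in $[T_r+L_1c,\sigma\wedge\zeta)$ is $o(c)$. Since $\varepsilon$ and $\eta$ are arbitrary, $\Gamma[T_r,T_{r+1})\le c$ with probability tending to one. Now apply (6) with $r=r_1$. There is a constant $A$, *independent of $M$*, such that with probability tending to one

$$D[T_{r_2-N},T_J)\le Ac. \tag{8}$$

*Step 5. A long cartel forms.* Fix a small $\varepsilon>0$, and consider the event

$$T_{r_2}-T_{r_2-N+1}\le\varepsilon Mc,\qquad T_J-T_{r_2}\ge\tfrac34Mc .$$

Its probability is bounded away from zero. Conditionally on it, Step 3 and (8) therefore still hold with probability tending to one.

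Condition further on the gaps, and measure time from $T_{r_2-N+1}$. Apply Proposition 1 with $t_0=T_{r_2}+L_1c$ and $t_1=\lfloor Mc/2\rfloor$ to the process in which the replacements from $T_J$ on are cancelled. Step 3 and (8) supply the event $E$. For large $n$ we have $t_1/t_0\ge1/(5\varepsilon)$, so

$$\int_{t_0/c}^{t_1/c}w(x)\,dx\ge w(1)\ln\frac1{5\varepsilon}.$$

Choose $\varepsilon$ so small that the bound in Proposition 1 is at most $\frac12+o(1)$. Then, with probability bounded away from zero, a cartel profile is quoted throughout $[t_1,T_J)$. This interval has length at least $Mc/4$, which contradicts (7). ∎

### A.5 Probation

**Proof of Theorem 3** Let $\underline V$ and $\overline V$ be the smallest and largest valuations on the grids, and put $\varepsilon=(\underline V-\alpha\overline V)/3$. Discarding a rival's quote amounts to letting its spread tend to infinity. By Lemma 1(a), an LP that is not on probation therefore has conditional mean at least $\underline V$, whatever its rivals do.

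Condition on the history at a replacement date $T_0$. Put $J=(\ell+1)N+1$ and $H=(J+1)M$. Fix $\eta'>0$, and choose $\Lambda$ for $\varepsilon$ and $\eta'$ as in Lemma 4(a). Outside an event of probability $3JL/M$, all $J$ gaps exceed $3Lc$. We condition on gaps with this property. The newcomers at $T_1,\dots,T_{J-1}$ then serve their probations alone.

*Step 1. Every newcomer settles.* At the end of probation some arm has been drawn at least $Lc/\ell$ times. Its index is at most $\alpha\overline V+\beta(L/\ell)+o(1)$. For large $L$, Lemma 3(b) shows that $\lambda\le\underline V-\varepsilon$ for the rest of the run.

By (1) and (2), each later period gives the current arm a lead of $\Lambda$ with conditional probability bounded below. So whp such a lead appears within $c$ periods. Apply Lemma 4(a) at the first date, from the end of probation on, with a lead of at least $\Lambda$. Outside an event of probability $\eta'+o(1)$, the run keeps that arm until it is replaced.

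*Step 2. Later newcomers settle on a best reply.* Let $r\ge N+1$. Outside the exceptional events of Step 1, the incumbents at $T_r$ keep their spreads $s_{-i}$ throughout the newcomer's probation. We may therefore compute as if these spreads were held fixed. The newcomer then faces a stationary problem with means $\alpha V_i(k,s_{-i})$. Let $\hat k$ be its best arm.

If an arm $k\ne\hat k$ is drawn when $n_k\ge c$, then Lemma 2 and (3) give

$$\beta(n_k/c)\ge\alpha\big(V_i(\hat k,s_{-i})-V_i(k,s_{-i})\big)-o(1).$$

So even if probation lasted for $2Lc+2$ periods, arms other than $\hat k$ would whp be drawn at most $Cc$ times. Here $C$ depends on $\alpha$ but not on $L$.

The end of probation is independent and uniform over $Lc$ dates. By Lemma 4(b), at that date $Y_{\hat k}\ge\Lambda$, except with probability $C\,C_\Lambda/L+o(1)$. The arm on which the run settles in Step 1 is then $\hat k$.

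*Step 3. Best replies iterate.* Suppose none of the exceptional events occurs. By induction on $m$, for $1\le m\le\ell$ the newcomers at $T_{mN+1},\dots,T_{(m+1)N}$ settle in the sets $R_i^m$. These sets are constant from $m=\ell$ on. So in the gap $[T_{J-1},T_J)$, after its first $2Lc$ periods, no LP is on probation and the profile is rationalisable.

The expected number of other periods in that gap is therefore at most

$$2Lc+JMc\,\big(3L/M+\eta'+C\,C_\Lambda/L+o(1)\big).$$

Choose $\eta'$ small, which fixes $\Lambda$. Then choose $L$, $M$ and $c$ large, in that order, so that this quantity is at most $\eta Mc/2$. The bound is uniform over the history at $T_0$. Passing to long-run averages completes the proof. ∎
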